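# From Prioritized Repairs to Preferred Causes: A Complexity Trichotomy for Self-Join-Free Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Salimi defined preferred causes for query answers by means of prioritized repairs. They showed that, under global-optimal repairs, checking minimal contingency sets is intractable for a union of conjunctive queries with inequalities. We determine how far this lower bound extends among boolean conjunctive queries without self-joins or built-ins. A syntactic condition, being *tangled*, separates the queries for which checking is coNP-complete from those for which it is in PTIME. Deciding whether a tuple is a preferred cause is in PTIME for hierarchical queries, $\Sigma_2^p$-complete for tangled queries, and NP-complete for the remaining ones. The same three classes determine the complexity of computing responsibilities and of recognizing most responsible preferred causes. All results are in data complexity, with the priority relation as part of the input.

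## 1 Introduction

A tuple is an *actual cause* for a query answer if deleting it, after some contingent deletions, makes the answer disappear. Its *responsibility* is higher when fewer contingent deletions are needed [11]. For conjunctive queries, actual causes can be found in polynomial time. For those without self-joins, it is known exactly when responsibilities can be too [8, 11].

Bertossi and Salimi [1] characterized causes in terms of the repairs of the database with respect to the negation of the query. This allowed them to take user preferences into account. The user gives priorities between tuples that contribute jointly to the answer, and only the *global-optimal* repairs of Staworko, Chomicki and Marcinkowski [12] are retained. The tuples deleted by these repairs are the *preferred causes*.

One complexity result for this notion is given in [1, Sec. 7.2]: checking a minimal contingency set is hard for a union of conjunctive queries with inequalities. It is inherited from repair checking under functional dependencies (FDs). It leaves open what happens for a single query without inequalities, and how hard it is to find the preferred causes or their responsibilities.

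The work on prioritized repairs that we know of does not answer these questions. Global-optimal repair checking is coNP-complete, and consistent query answering is $\Pi_2^p$-complete, for particular sets of denial constraints [12]. Bienvenu and Bourgaux obtained related bounds for ontologies and for other optimality criteria [2, 3]. The closest earlier result is the dichotomy of Fagin, Kimelfeld and Kolaitis [6] for global-optimal repair checking under FDs. The violation view of an FD has a self-join and an inequality, so that dichotomy does not apply to the queries studied here.

We classify all boolean conjunctive queries without self-joins or built-ins. Our results, in data complexity and for global-optimal repairs, are the following.

1. We define *tangled* queries by finitely many configurations of atoms and variables. Every untangled query has a recursive decomposition, which yields a PTIME algorithm for checking minimal contingency sets. For every tangled query, checking is coNP-complete. This is also a dichotomy for global-optimal repair checking under the associated denial constraint.

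2. Deciding preferred causes is in PTIME for hierarchical queries, $\Sigma_2^p$-complete for tangled queries, and NP-complete otherwise. There are corresponding trichotomies for responsibilities and most responsible causes (Theorem 1).

3. For every non-hierarchical query, it is NP-hard to approximate the responsibility of a preferred cause within a factor $|D|^{1-\varepsilon}$, where $D$ is the database. The fixed-parameter tractability result of [1, Sec. 6.1] does extend to preferred causes. However, no tangled query admits a polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

For example, consider the queries with bodies
$$A(x),\,C(x,y),\,B(y)\qquad\text{and}\qquad A(x),\,C(x,y),\,B(y,z),\,U(z).$$
Both are linear, so their ordinary causes and responsibilities are computable in polynomial time [11]. Deciding preferred causes is NP-complete for the first and $\Sigma_2^p$-complete for the second.

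Section 2 contains the definitions. Section 3 introduces tangled queries and decomposes the untangled ones. Section 4 gives the algorithms and Section 5 the reductions. Section 6 derives the complexity results, and Section 7 discusses their scope.

## 2 Preliminaries

Unless stated otherwise, a *query* $\mathcal Q$ is a boolean conjunctive query without built-ins in which no predicate occurs twice. We write only its body. The set of atoms containing variable $x$ is $at(x)$.

We may assume that no atom contains a constant or a repeated variable. Indeed, the tuples matching an atom correspond to assignments to its variables, and the other tuples play no role.

A *witness* in an instance $D$ is the image of $\mathcal Q$ under a satisfying valuation. It has one tuple per atom, so the witnesses are exactly the minimal subsets of $D$ that satisfy $\mathcal Q$. A *hitting-set* is a subset of $D$ that meets every witness. "Minimal" always refers to inclusion.

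### 2.1 Priorities and preferred causes

A *priority* is an acyclic relation $\succ$ on $D$ that relates only tuples belonging to a common witness. It need not be transitive. We read $s\succ t$ as a preference for keeping $s$ and blaming $t$. Thus $\succ$ is the inverse of the causal priority relation of [1, Sec. 7.2]. As in that section, every tuple may be deleted.

**Definition 1** ([1, 12]). A hitting-set $H'\neq H$ *improves* a hitting-set $H$ if, for each $t\in H'\setminus H$, there is $s\in H\setminus H'$ with $s\succ t$. A hitting-set without improvements is *optimal*.

A tuple $t$ is a *preferred cause* if it belongs to an optimal hitting-set $H$. In that case $H\setminus\{t\}$ is a *minimal contingency set* for $t$. The *responsibility* $\rho(t)$ is $1/|H|$ for a smallest such $H$, and is $0$ if there is none. □

Optimal hitting-sets are minimal. They are the complements of the global-optimal repairs with respect to $\neg\mathcal Q$. For $X\subseteq H$, put
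$${\downarrow}X=\{t \mid s\succ t\text{ for some }s\in X\},\qquad H[X]=(H\setminus X)\cup({\downarrow}X\setminus H).$$
For every hitting-set $H$,
$$H\text{ is not optimal}\iff H[X]\text{ is a hitting-set for some nonempty }X\subseteq H.\tag{1}$$
Such an $H[X]$ is an improvement. Conversely, if $H'$ improves $H$, then $X=H\setminus H'$ is nonempty and $H'\subseteq H[X]$.

We use the same terminology for any hypergraph, with hyperedges in place of witnesses.

**Example 1.** Consider $\mathcal Q_1: A(x),C(x,y),B(y)$ and
$$D=\{A(a),C(a,1),C(a,2),B(1),B(2)\}.$$
With the empty priority, $A(a)$ has responsibility $1$. If $A(a)\succ B(1)$ and $A(a)\succ B(2)$, then $\{B(1),B(2)\}$ improves $\{A(a)\}$. So $A(a)$ is no longer a preferred cause. The other four tuples have responsibility $1/2$. □

### 2.2 Computational problems

The query is fixed. The input contains $D$, $\succ$ and a tuple $t$. We consider the following problems.

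- **MPCDP**, the minimal preference-contingency set problem of [1]: is a given $\Gamma$ a minimal contingency set for $t$?
- **PCDP**: is $t$ a preferred cause?
- **PRDP**: is $\rho(t)>v$, for a given $v\in\{0,1,\frac12,\frac13,\dots\}$?
- **MRPCDP**: is $\rho(t)$ positive and maximum over $D$?
- **PRP**: compute $\rho(t)$.

The hardness result for MPCDP in [1] is stated as NP-hardness. Its source problem is coNP-complete [12], so under many-one reductions it should be read as coNP-hardness.

### 2.3 Complexity classes

We write $\Sigma_1^p$ for NP. The classes $\mathrm P^{\Sigma_\ell^p(\log n)}$ and $\mathrm{FP}^{\Sigma_\ell^p(\log n)}$ allow polynomial time and $O(\log n)$ calls to a $\Sigma_\ell^p$ oracle. Hardness is under many-one reductions for decision problems. For functions it is under metric reductions [9], which make one call and then post-process the answer in polynomial time.

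## 3 Tangled and Untangled Queries

Variables $x,y$ *cross* if $at(x)$ and $at(y)$ intersect and neither contains the other. A query without crossing variables is *hierarchical*, as in the study of probabilistic databases [4].

A query *contains* a pattern if the pattern can be obtained from it by deleting atoms and variables, and renaming. The order of arguments is irrelevant. We need three patterns:

- the *triangle* $A(x,z),C(x,y),B(y,z)$;
- the *tripod* $A(x),B(y),U(z),C(x,y,z)$;
- the *path* $A(x),C(x,y),B(y,z),U(z)$.

**Definition 2.** For crossing variables $x,y$, write $x\leadsto y$ if at least one of the following holds:

(a) $at(x)\setminus at(y)$ has at least two atoms;

(b) some variable of an atom in $at(y)\setminus at(x)$ occurs in some, but not all, atoms of $at(x)\cap at(y)$.

A query is *tangled* if it contains a triangle, a tripod or a path, or has crossing variables with both $x\leadsto y$ and $y\leadsto x$. □

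This condition can be tested in time polynomial in the query. Hierarchical queries are untangled. Deleting atoms or variables from an untangled query leaves it untangled.

**Example 2** (ex. 1 cont.). The query $\mathcal Q_1$ is untangled and not hierarchical. So is
$$\mathcal Q_2: A(x),A'(x),C(x,y),B(y),$$
where $x\leadsto y$ holds but $y\leadsto x$ does not. Adding an atom $B'(y)$ to $\mathcal Q_2$ makes it tangled. □

**Definition 3.** A *layering* of $\mathcal Q$ consists of a partition of its atoms into $M_0,M_1,\dots,M_h$, with $h\ge1$, and sets of variables $Y_0,\dots,Y_h$, such that:

(a) $M_0$ has at most one atom, and the other parts are nonempty;

(b) $Y_1\subseteq\dots\subseteq Y_h$ and $Y_0\subseteq Y_h$;

(c) every atom of $M_i$ contains all of $Y_i$;

(d) every variable that occurs both inside and outside $M_i$ belongs to $Y_i$.

The *residual query* of a nonempty $M_i$ is obtained from $M_i$ by deleting $Y_i$. We require each residual query to have fewer atoms or fewer variables than $\mathcal Q$. □

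**Example 3** (ex. 2 cont.). A layering of $\mathcal Q_2$ is given by $M_0=\{B\}$, $M_1=\{A,A'\}$ and $M_2=\{C\}$, with $Y_0=\{y\}$, $Y_1=\{x\}$ and $Y_2=\{x,y\}$. □

**Proposition 1.** *Every untangled query with at least two atoms has a layering.*

*Proof.* If the query splits into two parts without common variables, use them as $M_1,M_2$, with all $Y_i$ empty. If a variable $x$ occurs in every atom, use $h=1$ and $Y_1=\{x\}$. In both cases $M_0$ and $Y_0$ are empty.

Assume that neither case applies. Then there are at least two maximal sets among the sets $at(x)$. They cover all atoms, and their intersection graph is connected.

*There are exactly two maximal sets.* Otherwise, choose three of them, $at(x),at(y),at(z)$, with a connected intersection graph. Consider the traces of the atoms on $\{x,y,z\}$.

If all three singleton traces occur, connectivity gives either the trace $\{x,y,z\}$ or two different traces of size two. This produces a tripod or a path.

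Otherwise, say that $\{y\}$ does not occur. Since $at(y)$ is contained in neither of the other two sets, both $\{x,y\}$ and $\{y,z\}$ occur. Since neither of the other sets is contained in $at(y)$, either $\{x,z\}$ occurs, or both $\{x\}$ and $\{z\}$ do. This produces a triangle or a path.

*Choice of $M_0$ and $M_h$.* Let the two maximal sets be $at(x)$ and $at(y)$. The variables $x,y$ cross, and we may assume that $x\leadsto y$ fails. Then $y$ occurs in every atom except one, say $A$.

Call a variable of $A$ *shared* if it occurs in another atom. For a shared $u$ we have $at(u)\subseteq at(x)$, so $u$ crosses $y$. The sets $at(u)$, for shared $u$, form a chain: two incomparable ones would give a triangle with $y$. Choose a shared $u$ with $at(u)$ smallest.

The relation $u\leadsto y$ fails. This is clear if $at(u)=at(x)$. Otherwise, $at(y)\setminus at(u)$ contains an atom of $at(x)$ and an atom outside $at(x)$. Then $y\leadsto u$, which excludes $u\leadsto y$.

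Put $M=at(u)\setminus\{A\}$ and $N=at(y)\setminus at(u)$. Both are nonempty. Let $Y$ be the set of variables that occur in every atom of $M$. By the choice of $u$, every shared variable of $A$ is in $Y$. Since $u\leadsto y$ fails, every variable occurring in both $N$ and $M$ is in $Y$.

*Splitting $N$.* Fix $C\in M$. For $B\in N$, let $Y(B)$ be the set of variables of $B$ that belong to $Y$. We claim:

> If $B,B'\in N$ and $p\in Y(B)\setminus Y(B')$, then every variable of $B'$ occurs in both or in neither of $B$ and $C$.

Suppose that a variable $q$ of $B'$ occurs in exactly one of them. There are three cases.

1. *$p$ occurs in $A$.* Then $p$ crosses $y$, and $B,C\in at(p)\cap at(y)$. The variable $u$ of $A$ occurs in $C$ but not in $B$, so $y\leadsto p$. The variable $q$ of $B'$ gives $p\leadsto y$.

2. *$p$ is not in $A$, and $q$ is in $B$ but not in $C$.* Then $q$ is not in $A$, since shared variables occur in $C$. The atoms $A,C,B,B'$ form a path on $u,p,q$.

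3. *$p$ is not in $A$, and $q$ is in $C$ but not in $B$.* Then $q\in Y(B')\setminus Y(B)$. If $q$ is in $A$, case 1 applies with $(B,p)$ and $(B',q)$ exchanged. Otherwise, $A,B,B',C$ form a tripod on $u,p,q$.

Each case makes the query tangled, so the claim holds.

By the claim, the sets $Y(B)$ form a chain, and two atoms of $N$ with different sets $Y(B)$ have only variables of $Y$ in common. Group the atoms of $N$ by $Y(B)$, in increasing order, into $M_1,\dots,M_{h-1}$, and let $Y_i$ be the common value on $M_i$. Finally, take $M_h=M$, $Y_h=Y$ and $M_0=\{A\}$, and let $Y_0$ be the set of shared variables of $A$. □

## 4 Algorithms for Preferred Causes

Tuples that belong to no witness have no priorities and belong to no minimal hitting-set. We discard them at every stage of the recursions below.

### 4.1 Contingency sets for untangled queries

The sets $X$ in (1) are not closed under union, because two tuples may be restorable separately but not together. A layering lets us restrict the search to two families that are closed under union.

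**Proposition 2.** *For every untangled query, optimality of a given set $H$ can be decided in polynomial time.*

*Proof.* First check that $H$ is a minimal hitting-set. For a query with one atom there is only one minimal hitting-set, and it is optimal. Otherwise, fix a layering. We use induction on the number of atoms plus variables.

*Rows and blocks.* A *row* is the restriction of a satisfying valuation to $Y_h$. For nonempty $M_i$, the *block of level $i$* of a row consists of the tuples for the atoms of $M_i$ that agree with the row on $Y_i$. The blocks partition $D$.

Each block is an instance for a residual query, and we call its witnesses *local*. By Definition 3, the witnesses with a given row are exactly the unions of one local witness from each block of that row.

A set *kills* a block if it meets all its local witnesses. Thus a set is a hitting-set iff it kills some block of every row. Tuples related by $\succ$ lie in blocks of a common row, and the restriction of $\succ$ to a block is a priority on that block.

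Call a block *dead* if $H$ kills it, and *live* otherwise. By minimality, $H$ is disjoint from the live blocks, and every dead block is the only dead block of some row.

Suppose that blocks $Z,K$ of a common row have levels $i,j$ with $1\le i<j$. We call $Z$ an *ancestor* of $K$. Since $Y_i\subseteq Y_j$, every row that has $K$ also has $Z$. Consequently, no dead block has a dead ancestor, and
$$\text{every row has at most one dead block of positive level.}\tag{2}$$

*Local improvements.* For each dead block $K$, test recursively whether $H\cap K$ is optimal in $K$. An improvement inside $K$ gives an improvement of $H$. Assume from now on that there is none.

*Other improvements.* For a family $\mathcal K$ of dead blocks, let $X_{\mathcal K}=H\cap\bigcup\mathcal K$. A live block is *exposed* by $\mathcal K$ if ${\downarrow}X_{\mathcal K}$ kills it. A dead block $K$ is *released* by $\mathcal K$ if every row whose only dead block is $K$ has a block exposed by $\mathcal K$. Consider two conditions:

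(I) Every member of $\mathcal K$ has positive level and is released by $\mathcal K$.

(II) Every member of level $0$ is released by $\mathcal K$, and every other member has an ancestor exposed by $\mathcal K$.

We show that $H$ is not optimal iff some nonempty $\mathcal K$ satisfies (I) or (II).

Given such a family, $H[X_{\mathcal K}]$ kills all exposed blocks and all dead blocks outside $\mathcal K$. Consider a row whose dead blocks all belong to $\mathcal K$. Under (I), it has a single dead block by (2), and this block is released. Under (II), either it has a dead block with an exposed ancestor, or its only dead block has level $0$ and is released. In every case the row has an exposed block. Hence $H[X_{\mathcal K}]$ is a hitting-set.

Conversely, let $H[X]$ be a hitting-set, with $\emptyset\ne X\subseteq H$. Let $\mathcal X$ be the family of blocks that meet $X$.

Suppose first that $\mathcal X$ has no member of level $0$, and let $K\in\mathcal X$. By (2), no other member of $\mathcal X$ shares a row with $K$. Therefore $H[X]\cap K$ equals $(H\cap K)[X\cap K]$, computed inside $K$. This set does not kill $K$, because there is no local improvement. In every row whose only dead block is $K$, some live block must then be killed by ${\downarrow}X$. Since $X\subseteq X_{\mathcal X}$, the family $\mathcal X$ satisfies (I).

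Suppose now that $\mathcal X$ has members of level $0$. Let $\mathcal K$ consist of those members and of all dead blocks that have an ancestor killed by ${\downarrow}X$. We have:

> (∗) If ${\downarrow}X$ kills a live block $Z$ of positive level that has no dead ancestor, then $Z$ is exposed by $\mathcal K$.

To see this, let $s\in X$ and $t\in Z$ with $s\succ t$. The block of $s$ is dead and shares a row with $Z$. It either has level $0$ or has $Z$ as an ancestor. In both cases it belongs to $\mathcal K$, so $t\in{\downarrow}X_{\mathcal K}$.

A member of $\mathcal K$ of positive level has an ancestor $Z$ killed by ${\downarrow}X$. The block $Z$ and its ancestors are ancestors of a dead block, so they are live. By (∗), $Z$ is exposed.

Let $K\in\mathcal K$ have level $0$. Since $M_0$ has a single atom, every tuple of $K$ is a local witness. As $K$ meets $X$, the set $H[X]$ does not kill $K$. In a row whose only dead block is $K$, the set ${\downarrow}X$ therefore kills a live block of positive level. The ancestors of that block are in the same row, so they are live, and (∗) applies. Thus $K$ is released, and $\mathcal K$ satisfies (II).

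*Running time.* Being exposed and being released are monotone in $\mathcal K$. The largest family satisfying (I) is therefore found by starting with all dead blocks and repeatedly removing a member that violates (I). The same holds for (II). The recursion depth depends only on the query, so the total time is polynomial. □

### 4.2 Responsibilities for hierarchical queries

We use the usual recursion on hierarchical queries [4]. Priorities may connect otherwise independent subqueries, and we account for them by forbidding tuples.

**Proposition 3.** *For every hierarchical query, $\rho(t)$ is computable in polynomial time.*

*Proof.* We solve a more general problem. Given $F,T\subseteq D$ with $|T|\le1$, find the least size of an optimal hitting-set that contains $T$ and avoids $F$, or $\infty$ if there is none. The answer is $\infty$ if $T$ contains a discarded tuple. It is immediate if there is no witness or the query has one atom.

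If a variable occurs in every atom, split $D$ according to its value and delete the variable. No witness or priority connects different parts. A hitting-set is optimal iff it is optimal in each part, so we add the recursive answers.

Otherwise, the query splits into two subqueries without common variables, with instances $D_1,D_2$. A set is a hitting-set iff it meets all witnesses of $D_1$ or all witnesses of $D_2$. A minimal one is therefore contained in one part.

Let $H\subseteq D_1$ be a hitting-set. Some $H[X]$, with $X\neq\emptyset$, meets all witnesses of $D_1$ iff $H$ is not optimal in $D_1$. Some $H[X]$ meets all witnesses of $D_2$ iff ${\downarrow}H$ does. Hence $H$ is optimal iff it is optimal in $D_1$ and some witness $W$ of $D_2$ is disjoint from ${\downarrow}H$.

If $T\subseteq D_1$, enumerate the witnesses $W$ of $D_2$. For each, recurse on $D_1$ with the forbidden set
$$(F\cap D_1)\cup\{s\in D_1\mid s\succ w\text{ for some }w\in W\}.$$
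Do the same with the parts exchanged, and take the minimum. The recursion has polynomial branching and constant depth. □

## 5 Preferred Causes from Propositional Formulas

A *weighted formula* is a nonempty CNF $\psi$ whose variables are partitioned into $I$ and $J$, together with weights $\omega_i\in\mathbb N$, for $i\in I$, written in unary. An assignment $\sigma:I\to\{0,1\}$ has weight $\omega(\sigma)=\sum_i\omega_i\sigma(i)$. We use two kinds of formulas.

- *Type 1.* The set $J$ is empty. Each clause is entirely positive or entirely negative, and both kinds occur. An assignment is *good* if it satisfies $\psi$.
- *Type 2.* An assignment is *good* if none of its extensions to $J$ satisfies $\psi$.

When good assignments exist, $\omega^*$ denotes their minimum weight. The next lemma is standard, and its proof is Krentel's argument [9].

**Lemma 1.** *For formulas of type $\ell\in\{1,2\}$, the existence of a good assignment is $\Sigma_\ell^p$-hard. For formulas that have good assignments:*

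*(a) computing $\omega^*$ is $\mathrm{FP}^{\Sigma_\ell^p(\log n)}$-hard;*

*(b) deciding whether some good assignment of weight $\omega^*$ makes a given variable true is $\mathrm P^{\Sigma_\ell^p(\log n)}$-hard.*

*Proof.* Consider a $\Sigma_\ell^p$ condition on an input and polynomially many further bits. For a given input, the Cook–Levin construction expresses the set of bit strings satisfying the condition as a projection of the good assignments of a type $\ell$ formula. For type 2, the universal and auxiliary variables go into $J$. For type 1, replace each negative literal $\neg z$ by a new variable $z'$, and add the clauses $z\vee z'$ and $\neg z\vee\neg z'$ for every $z$. This gives the first assertion.

Now take a clocked oracle machine that asks exactly $r=O(\log n)$ queries on every sequence of answers. Use bits $e_1,\dots,e_r,f$, and simulate the machine with its $j$-th query answered "yes" iff $e_j=0$. Require that every "yes" answer is correct and that $f$ is the acceptance bit of the simulation. This is a $\Sigma_\ell^p$ condition. Give $e_j$ weight $2^{r-j}$, and give all other variables weight $0$.

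The true answer sequence satisfies the condition. Any other sequence that does so first differs from it by a wrong "no", and therefore has greater weight. Hence $\omega^*$ encodes all the oracle answers, and $f$ is correct in every good assignment of that weight. □

**Definition 4.** A query *encodes type $\ell$* if, from every weighted formula of that type, both of the following can be constructed in polynomial time.

(E1) An instance $D$ with a priority, a tuple $t$ and a number $K$, such that $t$ is a preferred cause iff a good assignment exists, and in that case $1/\rho(t)=K+\omega^*$. Moreover, $1\le K\le\pi(|\psi|)$ and $|D|\le\pi(|\psi|)(1+\sum_i\omega_i)$, for a fixed polynomial $\pi$.

(E2) An instance with a priority and tuples $a_i$, for $i\in I$, such that, whenever good assignments exist, $a_i$ is a most responsible preferred cause iff some good $\sigma$ of weight $\omega^*$ has $\sigma(i)=1$. □

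### 5.1 From hypergraphs to instances

Priorities can make tuples behave as if they were exogenous. This idea comes from [1, Sec. 7.3].

**Lemma 2.** *Let $V\subseteq D$ meet every witness, and let $\succ$ be a priority on the hypergraph*
$$\mathcal H=\{W\cap V\mid W\text{ is a witness}\}.$$
*Add $e\succ v$ whenever $e\in D\setminus V$ and $v\in V$ belong to a common witness. The result is a priority on $D$, under which $D$ and $\mathcal H$ have the same optimal hitting-sets.*

*Proof.* No tuple has priority over a tuple outside $V$, so no cycle is created. If a hitting-set $H$ contains some $e\notin V$, then $H[\{e\}]$ is a hitting-set, and $H$ is not optimal. If $H\subseteq V$, every improvement of $H$ is also contained in $V$. □

We will specify an instance by listing valuations of the query and taking the union of their images. Variables that are not mentioned take the value $0$. Names of nodes and edges serve as constants, distinct from $0$ and $1$. Each node is identified with a tuple, and these tuples form $V$.

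Both constructions use nodes on a *left* and a *right* side, and share a *choice gadget*. For each $i\in I$, the gadget has a left node $b_i$ adjacent to a right node $a_i$ and to $\omega_i$ right leaves.

Let $S_\sigma$ contain $b_i$ when $\sigma(i)=0$, and contain $a_i$ and the leaves of $b_i$ when $\sigma(i)=1$. A set covers the edges of the gadget iff it contains some $S_\sigma$. We have $|S_\sigma|=|I|+\omega(\sigma)$.

### 5.2 Non-hierarchical queries

The following reduction forces one node on each side of a bipartite graph to be kept. The same source of hardness appears in Dunne's result on joint acceptance in bipartite argumentation frameworks [5].

**Proposition 4.** *Every non-hierarchical query encodes type 1.*

*Proof.* Start with the choice gadget, and add a node $c_\gamma$ for each clause $\gamma$. Let $N$ be one more than the number of nodes so far. Add left *guards* $g_1,\dots,g_N$ and right guards $g'_1,\dots,g'_N$.

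- If $\gamma$ is positive, $c_\gamma$ is on the right. It is adjacent to all left guards and to $b_i$ for every variable $i$ of $\gamma$.
- If $\gamma$ is negative, $c_\gamma$ is on the left. It is adjacent to all right guards and to $a_i$ for every variable $i$ of $\gamma$.

Each clause node has priority over its adjacent guards, and there are no other priorities. Let $H_\sigma$ consist of $S_\sigma$ and all clause nodes. It is a hitting-set, and every minimal hitting-set containing all clause nodes has this form.

If $\sigma$ violates $\gamma$, then $H_\sigma[\{c_\gamma\}]$ is a hitting-set. If $\sigma$ is good, every member of $H_\sigma$ has a neighbor $a_i$ or $b_i$ outside $H_\sigma$. No node has priority over that neighbor, so the member cannot belong to a set $X$ as in (1). Thus $H_\sigma$ is optimal iff $\sigma$ is good.

A hitting-set that omits a clause node contains $N$ guards, so it is larger than every $H_\sigma$. This graph therefore has the property required in (E2).

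For (E1), add a node $t$ and the hyperedge $\{g_1,t,g'_1\}$. A minimal hitting-set containing $t$ omits $g_1$ and $g'_1$. It therefore contains all clause nodes, and equals some $H_\sigma\cup\{t\}$. Since $X=\{t\}$ gives no improvement, the preceding argument shows that this set is optimal iff $\sigma$ is good. Take $K$ to be $1+|I|$ plus the number of clauses.

To obtain instances, choose crossing variables $x,y$ and atoms
$$A\in at(x)\setminus at(y),\qquad B\in at(y)\setminus at(x),\qquad C\in at(x)\cap at(y).$$
Write $[l,r]$ for the valuation $x\mapsto l$, $y\mapsto r$. List $[l,r]$ for every edge with left end $l$ and right end $r$. Identify $l$ with the $A$-tuple of this valuation, and $r$ with its $B$-tuple. For (E1), also list $[g_1,g'_1]$, and let $t$ be its $C$-tuple. The atom $C$ ensures that only listed valuations satisfy the query. Now apply Lemma 2. □

### 5.3 Tangled queries

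For a type 2 formula we construct a graph $G$ in which improvements correspond to satisfying assignments. Its edges are either *firm* or *loose*. A database will have to reproduce the firm edges exactly, but may enlarge the loose ones.

Some nodes are called *switches*. A *link* from a switch $v$ to a switch $s$ consists of a new node $k$, the *lock* of $s$, with a loose edge $\{v,k\}$, a firm edge $\{k,s\}$, and priorities $v\succ k$ and $k\succ s$. We call $v$ the *parent* of $s$.

A *bridge* from $v$ to a switch $u$ on the opposite side consists of two consecutive links through a new *middle* switch $w$:
$$v\succ k\succ w\succ k'\succ u.\tag{3}$$
We put $w$ on the side of $u$, and $k'$ on the side of $v$. The lock $k$ belongs to neither side and is called a *twist*.

The graph $G$ has the following parts.

1. There is a left switch $o$. For each $i\in I\cup J$, there are left switches $p_i,m_i$ and a right switch $n_i$.
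2. For each $i\in I\cup J$, there is a link from $o$ to $p_i$, whose lock is on the right. There are also bridges from $o$ to $n_i$ and from $n_i$ to $m_i$.
3. For each $j\in J$, there is a firm edge $\{p_j,n_j\}$.
4. The choice gadget is included, with firm edges. For each $i\in I$, there are firm edges $\{p_i,a_i\}$ and $\{b_i,n_i\}$.
5. Each clause $\gamma$ has a right node $c_\gamma$ and a firm edge $\{o,c_\gamma\}$. If $i$ occurs positively in $\gamma$, there is a loose edge $\{p_i,c_\gamma\}$ with $p_i\succ c_\gamma$. If it occurs negatively, there is a loose edge $\{m_i,c_\gamma\}$ with $m_i\succ c_\gamma$.

The priorities form a tree directed away from $o$, together with arcs into the clause nodes, so they are acyclic. Every edge without a twist joins a left node to a right node. We call these edges *straight*.

A hypergraph on the nodes of $G$ *represents* $G$ if:

- every firm edge is a hyperedge;
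- every loose edge is contained in a hyperedge;
- every hyperedge contains an edge of $G$.

In this subsection, $H_\sigma$ consists of $S_\sigma$ and all switches. Its size is $1+5|I\cup J|+|I|+\omega(\sigma)$.

**Lemma 3.** *In any hypergraph that represents $G$, the optimal hitting-sets containing $o$ are exactly the sets $H_\sigma$ with $\sigma$ good.*

*Proof.* Every vertex cover of $G$ is a hitting-set, and every hitting-set covers the firm edges. In particular, every $H_\sigma$ is a hitting-set.

Let $H$ be a hitting-set containing $o$. It contains some $S_\sigma$, so each $s\in H_\sigma\setminus H$ is a switch other than $o$. The lock of $s$ must belong to $H\setminus H_\sigma$, and it has priority over $s$. Hence either $H=H_\sigma$ or $H_\sigma$ improves $H$. It remains to determine when $H_\sigma$ is optimal.

Suppose that an extension $\tau$ of $\sigma$ satisfies $\psi$. Let $X$ contain $o$ and every $p_i$ with $\tau(i)=1$. For each $i$ with $\tau(i)=0$, let $X$ also contain $n_i$, $m_i$ and the two middle switches for $i$. Then $H_\sigma[X]$ covers $G$:

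- Each loose edge consists of a switch and a node outside $H_\sigma$ over which that switch has priority. It is covered whether or not the switch is in $X$.
- The firm edges of links are covered because $X$ is closed under taking parents.
- The edges in parts 3 and 4 are covered because $\tau$ is an assignment that extends $\sigma$.
- Each edge $\{o,c_\gamma\}$ is covered because $\gamma$ has a true literal.

So $H_\sigma$ is not optimal.

Conversely, suppose that $H_\sigma[X]$ is a hitting-set for a nonempty $X\subseteq H_\sigma$. No node has priority over a node of the choice gadget, and each member of $S_\sigma$ has a neighbor in the gadget outside $S_\sigma$. Hence $X$ consists of switches.

If $s\in X\setminus\{o\}$, its lock must be in ${\downarrow}X$, so its parent is in $X$. It follows that $o\in X$, and then that every $c_\gamma$ is in ${\downarrow}X$. Also, $m_i\in X$ implies $n_i\in X$. Thus each clause has a positive literal $i$ with $p_i\in X$, or a negative literal $\neg i$ with $n_i\in X$.

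By part 4, for $i\in I$, we have $\sigma(i)=1$ if $p_i\in X$, and $\sigma(i)=0$ if $n_i\in X$. By part 3, for $j\in J$, the set $X$ does not contain both $p_j$ and $n_j$. Extend $\sigma$ by making $j\in J$ true iff $p_j\in X$. This extension satisfies $\psi$. □

**Lemma 4** (representation lemma). *For every tangled query, one can construct in polynomial time an instance $D$, of size linear in $G$, and a set $V\subseteq D$, such that the traces of the witnesses on $V$ represent $G$.*

*Proof.* We treat the four cases of Definition 2. In the first three, valuations are written as triples $(x,y,z)$, and arguments outside the pattern are omitted. Every listed valuation satisfies the query. In each case we check that no other valuation does. Nodes of a bridge are named as in (3).

*Tripod: $A(x),B(y),U(z),C(x,y,z)$.* Identify a left node $l$ with $A(l)$, a right node $r$ with $B(r)$, and a twist $k$ with $U(k)$. The two ends of any edge correspond to different variables. List the valuation that assigns the ends to those variables. The atom $C$ excludes all other valuations, so the traces are exactly the edges of $G$.

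*Path: $A(x),C(x,y),B(y,z),U(z)$.* Identify a left node $l$ with $A(l)$ and a right node $r$ with $U(r)$. For a straight edge $e=\{l,r\}$, list $(l,e,r)$. For a twist $k$:

- if $w$ is on the left, identify $k$ with $C(w,k)$, and list $(w,k,v)$ and $(w,k,0)$;
- if $w$ is on the right, identify $k$ with $B(k,w)$, and list $(v,k,w)$ and $(0,k,w)$.

For each value of $y$, at least one of $x,z$ has only one possible value. So the join of $C$ and $B$ produces only listed valuations. The traces are the straight edges and, for each twist, the sets $\{v,k,w\}$ and $\{k,w\}$.

*Triangle: $A(x,z),C(x,y),B(y,z)$.* Except for the three inner nodes of each bridge, identify a left node $l$ with $A(l,0)$ and a right node $r$ with $B(r,0)$. For each edge $\{l,r\}$ outside the bridges, list $(l,r,0)$.

For a bridge from a right node $v$ to a left node $u$, take a fresh constant $c$, and put
$$k=C(u,v),\qquad w=A(u,c),\qquad k'=C(u,c).$$
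List $(u,v,0)$, $(u,v,c)$, $(u,c,c)$ and $(u,c,0)$. Their traces are, respectively,
$$\{u,k,v\},\qquad\{k,w\},\qquad\{w,k'\},\qquad\{k',u\}.$$
For a bridge in the other direction, exchange the roles of $(x,A)$ and $(y,B)$.

The ends of a bridge are joined by no edge and by no other bridge, so its inner nodes occur in no other listed valuation. A satisfying valuation with $z=0$ is determined by its $C$-tuple, and is listed. For the bridge above, $z=c$ forces $x=u$ and $y\in\{v,c\}$, and both valuations are listed. The other direction is symmetric.

*Crossing variables with $x\leadsto y$ and $y\leadsto x$.* We may assume that the query contains no triangle. Choose $A\in at(x)\setminus at(y)$ and $B\in at(y)\setminus at(x)$ as follows. If $x\leadsto y$ holds by condition (b), through a variable $q$, choose $B$ to contain $q$. If $y\leadsto x$ holds by (b), through a variable $q'$, choose $A$ to contain $q'$. Otherwise the choices are arbitrary.

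The variable $q$ is not in $A$. If it were, then $A$, $B$ and an atom containing $x,y$ but not $q$ would form a triangle. Likewise, $q'$ is not in $B$. In particular, $q\ne q'$ when both are used.

As in Proposition 4, list $[l,r]$ for every straight edge, and identify its ends with its $A$-tuple and its $B$-tuple. For a twist $k$ with $w$ on the left, we use $x\leadsto y$.

- If (b) holds, choose $C,C^+\in at(x)\cap at(y)$ with $q$ in $C^+$ but not in $C$. List $[w,v]$ and its variant with $q\mapsto1$. Identify $k$ with their common $C$-tuple. The variant has the same $A$-tuple, and its $B$-tuple is not a node.
- Otherwise (a) holds. Choose $A'\ne A$ in $at(x)\setminus at(y)$. List $[w,v]$ and $[w,0]$, and identify $k$ with their common $A'$-tuple.

For twists with $w$ on the right, use $y\leadsto x$ symmetrically.

In both cases, the two valuations have traces $\{v,k,w\}$ and $\{k,w\}$. In the first case, $k$ occurs in no other listed valuation. In the second, it also occurs in $[w,k']$. This enlarges the loose edge $\{w,k'\}$ to $\{w,k,k'\}$, which is allowed. All other straight edges are reproduced exactly.

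Finally, consider any satisfying valuation. An atom containing $x$ and $y$ forces their values to be a listed pair $(l,r)$. If all other variables are $0$, the valuation is $[l,r]$, which is listed. Only $q$ and $q'$ can take another value. If $q=1$, the atom $C^+$ forces the pair to be that of a twist whose middle switch is on the left. If $q'=1$, the pair is that of a twist whose middle switch is on the right. No pair is of both kinds, so the valuation is one of the listed variants. □

**Proposition 5.** *Every tangled query encodes type 2.*

*Proof.* Lemmas 2, 3 and 4 give (E1), with $t=o$ and $K=1+5|I\cup J|+|I|$.

For (E2), repeat a clause until the clause nodes outnumber all other nodes. A hitting-set without $o$ then contains all clause nodes, and is larger than every $H_\sigma$. If good assignments exist, the smallest optimal hitting-sets are therefore the sets $H_\sigma$ with $\sigma$ good and of weight $\omega^*$. □

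## 6 Complexity Results

**Theorem 1.** *Let $\mathcal Q$ be a fixed boolean conjunctive query without self-joins or built-ins. Under global-optimal repairs, the problems of Section 2.2 have the following data complexity.*

| | Hierarchical | Untangled, not hierarchical | Tangled |
|---|---|---|---|
| MPCDP | PTIME | PTIME | coNP-complete |
| PCDP, PRDP | PTIME | NP-complete | $\Sigma_2^p$-complete |
| MRPCDP | PTIME | $\mathrm P^{\mathrm{NP}(\log n)}$-complete | $\mathrm P^{\Sigma_2^p(\log n)}$-complete |
| PRP | FP | $\mathrm{FP}^{\mathrm{NP}(\log n)}$-complete | $\mathrm{FP}^{\Sigma_2^p(\log n)}$-complete |

*Proof.* MPCDP asks whether $t\notin\Gamma$ and $\Gamma\cup\{t\}$ is an optimal hitting-set. This is in coNP by (1), and in PTIME for untangled queries by Proposition 2. The other entries for hierarchical queries follow from Proposition 3.

Consider the question whether there is an optimal hitting-set of size at most $k$, optionally required to contain $t$. By guessing and checking, it is in $\Sigma_2^p$, and in NP for untangled queries. This gives the upper bounds for PCDP and PRDP, and binary search gives those for PRP. For MRPCDP, find the least size of an optimal hitting-set by binary search. Then ask whether one of that size contains $t$.

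For the hardness of MPCDP, apply Lemmas 2, 3 and 4 with $I=\emptyset$. There is a single set $H_\sigma$, and it is optimal iff $\psi$ is unsatisfiable. Take $t=o$ and $\Gamma=H_\sigma\setminus\{o\}$.

The remaining lower bounds follow from Lemma 1 and Propositions 4 and 5. Use (E1) for PCDP, for PRDP with $v=0$, and for PRP. Use (E2) for MRPCDP. □

### 6.1 Approximation of responsibility

Without priorities, responsibility can be approximated within a constant factor that depends only on the query [10]. With priorities, this fails for every non-hierarchical query unless $\mathrm P=\mathrm{NP}$.

**Theorem 2.** *Let $\mathcal Q$ be as in Theorem 1 and non-hierarchical, and let $0<\varepsilon<1$. Computing a number between $\rho(t)/|D|^{1-\varepsilon}$ and $\rho(t)$ is NP-hard, even when $t$ is promised to be a preferred cause. If $\mathcal Q$ is tangled, it is $\Sigma_2^p$-hard.*

*Proof.* Let $\mathcal Q$ encode type $\ell$. Apply the construction of Lemma 1 to the machine that asks a single query: whether its input belongs to a fixed $\Sigma_\ell^p$-complete language. Give $e_1$ weight $P^c-1$, where $P=\max\{2,\pi(|\psi|)\}$ and $c$ is an integer constant.

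A good assignment always exists. On positive inputs $\omega^*=0$, and on negative inputs $\omega^*=P^c-1$. By (E1), $\rho(t)\ge1/P$ in the first case and $0<\rho(t)\le1/P^c$ in the second. Moreover, $|D|\le P^{c+1}$. Choose $c$ with $c-1>(c+1)(1-\varepsilon)$. The approximation then distinguishes the two cases. □

### 6.2 FPT of responsibility

As in [1, Sec. 6.1], we parameterize PRDP by $k$, where $v=1/k$. We use the following result of Fortnow and Santhanam [7]. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is no polynomial-time reduction from CNF satisfiability to any language such that the output length is polynomial in the number of variables.

**Theorem 3.** *Let $\mathcal Q$ be as in Theorem 1, with $d$ atoms. Then PRDP is solvable in time $(2d)^k|D|^{O(1)}$. If $\mathcal Q$ is tangled, it has no kernel of size polynomial in $k$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

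*Proof.* Branch on the tuples of a witness that has not yet been hit, to depth $k-1$. This lists at most $d^k$ hitting-sets, including all minimal ones of size less than $k$. For each listed set that contains $t$, test (1) on its fewer than $2^k$ subsets.

For the lower bound, let $\psi$ have $n$ variables, and use the construction of Section 5.3 with $I=\emptyset$. Then $\rho(o)=1/(5n+1)$ if $\psi$ is unsatisfiable, and $\rho(o)=0$ otherwise. Set $k=5n+2$. A polynomial kernel would reduce CNF satisfiability to the complement of PRDP with output length polynomial in $n$. □

## 7 Discussion and Conclusions

### 7.1 Consequences for repairs

Theorem 1 also classifies two problems about global-optimal repairs under the single denial constraint $\neg\mathcal Q$. Repair checking is in PTIME if $\mathcal Q$ is untangled, and coNP-complete otherwise. A tuple of $D$ belongs to all these repairs iff it is not a preferred cause. Deciding this for a given tuple is therefore in PTIME, coNP-complete or $\Pi_2^p$-complete, according to the three columns of the table.

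### 7.2 Self-joins

The classification does not carry over by renaming repeated predicates. Consider $S(x),R(x,y),S(y)$, the running example of [1]. Its self-join-free version is the untangled query $\mathcal Q_1$. However, the graph $G$ can be stored with one $S$-tuple per node and one $R$-tuple per edge. Lemmas 2 and 3 then apply, and so do the general upper bounds in the proof of Theorem 1. This query therefore has the complexities in the last column.

### 7.3 Other queries and priorities

We have not classified queries with self-joins, inequalities or unions. Our lower bounds also use the general priorities of [1, 12]. Priorities induced by numerical scores are more restricted, and the reductions are not claimed to apply to them.

Within the class studied, assuming $\mathrm P\ne\mathrm{NP}$, the lower bound of [1] for preferred contingency sets extends to exactly the tangled queries. Preferred causes and their responsibilities are tractable for exactly the hierarchical ones.
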